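\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\Proj}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adj}{\mathop{\rm adj}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\Res}{\mathop{\rm Res}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Harmonic synchronization under acceleration coupling: a quadratic lower bound for polynomial Laplacian tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For identical harmonic oscillators with symmetric position and velocity couplings, synchronization is decided by the second eigenvalue of a matrix that is linear in the coupling weights. Once acceleration coupling is added, the known general test requires inverting the mass matrix. It is shown that some such complication is unavoidable. Suppose a singular $N\times N$ matrix has entries of degree at most $d$ in the weights and, for all weights, its second eigenvalue has positive real part exactly when $q\geq 3$ oscillators synchronize. Then $(N-1)d>(q-2)^2$. The bound persists for a single damper and arbitrarily weak all-to-all position and acceleration couplings. Two constructions nearly attain it. As a result, the least size of a test of degree one lies between $(q-2)^2+2$ and $2(q-1)^2+q$, and the least degree of a $q\times q$ test is $q-2$ or $q-1$.
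\end{abstract}

\section{Introduction}

Take $q$ copies of the oscillator $m_0\ddot x_i+k_0x_i=0$, with $m_0,k_0>0$, and connect them as
\begin{equation}\label{eqn:net}
m_0\ddot x_i+k_0x_i+\sum_{j=1}^q m_{ij}(\ddot x_i-\ddot x_j)+\sum_{j=1}^q b_{ij}(\dot x_i-\dot x_j)+\sum_{j=1}^q k_{ij}(x_i-x_j)=0.
\end{equation}
The weights $m_{ij},b_{ij},k_{ij}$ are symmetric and nonnegative, and $M,B,K$ denote their graph Laplacians. The oscillators \emph{synchronize} if $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial conditions. Three of the known criteria for this behavior have the same form.\footnote{Eigenvalues $\lambda_1,\lambda_2,\ldots$ are listed with multiplicity, in order of nondecreasing real part. Outside subscripts and sums, $j=\sqrt{-1}$.}

\medskip\noindent{\bf Test 1} \cite{ren08}. For $M=K=0$, synchronization is equivalent to $\lambda_2(B)>0$.

\medskip\noindent{\bf Test 2} \cite{tuna19}. For $M=0$, it is equivalent to ${\rm Re}\,\lambda_2(B+jK)>0$.

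\medskip\noindent{\bf Test 3} \cite[Thm.~1]{tuna20}. In general, it is equivalent to ${\rm Re}\,\lambda_2(\Lambda)>0$, where $\omega_0^2=k_0/m_0$ and
\[
\Lambda=(M+m_0I)^{-1/2}\big(B+j(K+k_0I)\big)(M+m_0I)^{-1/2}-j\omega_0^2I.
\]

The first two matrices are linear in the weights, and the third is not even polynomial. Tuna \cite{tuna20} therefore looks for simpler constructions. He proves that the linear matrix $B+j(K-M)$ works when no node touches both an acceleration edge and a position edge. He also shows by an example that a general test must involve $(m_0,k_0)$. That example leaves many candidates open. One is $B+j(K-\omega_0^2M)$, the first-order part of $m_0\Lambda$ for weak coupling. Others are obtained by keeping more terms of the expansion, or by adding rows and columns.

Our goal is to find how far such simplifications can go. We allow any matrix with polynomial entries, and we let its coefficients depend arbitrarily on $(m_0,k_0)$. We prove that, if it is to handle all couplings, its size times its degree must grow like $q^2$. In particular, a test of degree one needs on the order of $q^2$ rows, and we construct one of that size. The bound concerns ordinary eigenvalues of a single matrix. It says nothing against generalized eigenvalue problems, or against simple tests for special graphs.

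Spectral conditions for harmonic oscillators go back to the velocity-coupled networks of \cite{ren08}. Position coupling is treated in \cite{tuna17,tuna19}, couplings with interior nodes in \cite{tuna19b}, and conditions on the graphs alone in \cite{tuna19c}. We know of no earlier lower bound on the size or the degree of a test. The closest work on the mathematical side concerns the \emph{Kalman variety} of matrices having an eigenvector in a given subspace. Ottaviani and Sturmfels \cite{os} describe its degree and its chain of singular loci. Sam \cite{sam} and Huang \cite{huang} relate the normalizations of these loci to one another, and our induction is modeled on that structure. For a single matrix, the eigenvalue is a function of degree one on the normalization \cite[Prop.~2.3]{sam}, which is what Test~2 exploits. We prove that for symmetric pencils no function of low degree can distinguish two undamped modes, and we turn this fact into a lower bound. Our construction of degree one is a linearized, symmetric version of the Kronecker commutator criterion in \cite[Thm.~3.2]{gaj}.

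Section~\ref{sec:main} states the results and gives the constructions. Section~\ref{sec:pencil} describes the set of couplings that fail to synchronize. Section~\ref{sec:roots} proves the lower bound.

\section{The size and degree of a test}\label{sec:main}

Fix $q\geq3$ and $m_0,k_0>0$.

\begin{definition}
Let $F$ be an $N\times N$ matrix, $N\geq 2$, whose entries are complex polynomials of degree at most $d$ in the weights. It is a {\em test matrix} of size $N$ and degree $d$ on a set of couplings if, at every coupling in the set, $F$ is singular and the oscillators~\eqref{eqn:net} synchronize if and only if ${\rm Re}\,\lambda_2(F)>0$.
\end{definition}

Singularity is the only property of a Laplacian that we keep. No symmetry, sparsity, or sign pattern is assumed, and the eigenvalues of $F$ need not be related to those of the network. A criterion of the form ``all eigenvalues have positive real part'' is covered by appending a zero row and column.

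\begin{theorem}\label{thm:lower}
Fix a velocity coupling $B$ with exactly one edge. Let $\mathcal O\subset\Real_{>0}^{q(q-1)}$ be an open set of weights $(m_{ij},k_{ij})_{i<j}$ that contains a point at which the oscillators do not synchronize. Every test matrix of size $N$ and degree $d$ on $\mathcal O$ satisfies
\[
(N-1)\,d\geq(q-2)^2+1.
\]
\end{theorem}

Since $B$ is fixed, only the degree in the $m_{ij}$ and $k_{ij}$ counts here. With a single damper, the uniform coupling $m_{ij}=k_{ij}=\varepsilon$ fails to synchronize for every $\varepsilon>0$, as \eqref{eqn:fail} below shows. Any neighborhood of it, however small, can thus serve as $\mathcal O$.

\begin{theorem}\label{thm:upper}
On the set of all couplings there exist
\begin{enumerate}
\item a test matrix of degree $1$ and size $2(q-1)^2+q$, which is complex symmetric with positive semidefinite real part;
\item a test matrix of degree $q-1$ and size $q$.
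\end{enumerate}
\end{theorem}

The two theorems and the identity $(q-3)(q-1)=(q-2)^2-1$ give the following.

\begin{corollary}
Among test matrices on the set of all couplings, the least size in degree one lies between $(q-2)^2+2$ and $2(q-1)^2+q$, and the least degree in size $q$ is $q-2$ or $q-1$. For $q\geq4$ there is no $q\times q$ test matrix of degree one.
\end{corollary}

For six oscillators, for instance, a test of degree one needs at least $18$ rows, and a $6\times6$ test needs degree at least $4$.

We will see that the failing couplings in Theorem~\ref{thm:lower} lie on an irreducible hypersurface of degree $(q-1)(q-2)$. This alone does not explain the bound. Indeed, for $M=0$ the degree is still $(q-1)(q-2)/2$, and yet Test~2 has size $q$. Comparing with the degree of a resultant gives only $(N-1)^2d\geq(q-1)(q-2)$, which does not exclude $N=q$, $d=1$.

It is convenient to remove the synchronous direction $\one=[1\ \cdots\ 1]^T$. Let $n=q-1$, let the columns of $E\in\Real^{q\times n}$ be an orthonormal basis of $\one^\perp$, and put
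\[
X=E^T(K+k_0I)E,\qquad Y=E^T(M+m_0I)E,\qquad \bar B=E^TBE.
\]
By \cite[Lem.~1]{tuna20}, synchronization fails exactly when $B$ and $(K+k_0I)-\omega^2(M+m_0I)$ have a common null vector outside ${\rm span}\{\one\}$ for some $\omega>0$. Projecting onto $\one^\perp$, it fails exactly when
\begin{equation}\label{eqn:fail}
(X-sY)\xi=0,\qquad\bar B\xi=0\qquad\mbox{for some } s\in\Complex,\ \xi\in\Complex^n\setminus\{0\}.
\end{equation}
Here $s$ is automatically positive and $\xi$ can be taken real, because $X$ and $Y$ are positive definite.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:upper}.}
\emph{Part 1.} On pairs of real symmetric $n\times n$ matrices define the linear maps
\[
L(Z_1,Z_2)=XZ_1-YZ_2,\qquad D(Z_1,Z_2)=(\bar BZ_1+Z_1\bar B,\ \bar BZ_2+Z_2\bar B).
\]
In fixed orthonormal bases for the Frobenius inner product, $L$ is an $n^2\times n(n+1)$ matrix and $D$ is symmetric positive semidefinite. Both have degree one in the weights. The null space of $D$ is given by $\bar BZ_1=\bar BZ_2=0$.

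We claim that \eqref{eqn:fail} holds if and only if $L$ and $D$ have a common null vector. Given a real solution of \eqref{eqn:fail}, take $Z_1=\xi\xi^T$ and $Z_2=sZ_1$. Conversely, a common null vector has $Z_1\neq0$, and $T=Y^{-1}X$ satisfies $TZ_1=Z_2=Z_1T^T$. The range of $Z_1$ is then invariant under $T$, so it contains an eigenvector $\xi$ of $T$, and $\bar B\xi=0$. This proves the claim.

Now let
\[
F_0=\begin{bmatrix}D&jL^T\\ jL&I\end{bmatrix}.
\]
If $(u,v)$ is a unit eigenvector with eigenvalue $\lambda$, then ${\rm Re}\,\lambda=u^*Du+v^*v\geq0$. Equality forces $v=0$ and $Du=0$, and the second block row then gives $Lu=0$. Conversely, a common null vector of $L$ and $D$ makes $F_0$ singular. So the oscillators synchronize exactly when all eigenvalues of $F_0$ have positive real part. Appending a zero row and column gives a test matrix of size $2n^2+n+1=2(q-1)^2+q$.

\emph{Part 2.} The singular matrix $F=E\adj(Y)\big(\bar B+j(X-\omega_0^2Y)\big)E^T$ has degree at most $n$. It equals $\det(Y)\,(M+m_0I)^{-1}(B+j(K-\omega_0^2M))$, which is similar to $\det(Y)\Lambda$. Since $\det Y>0$, Test~3 applies.\hfill$\blacksquare$

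\section{Pencils with prescribed modes}\label{sec:pencil}

From here on we work over $\Complex$, and transposes carry no conjugation. Let $V_p$ be the space of pairs $w=(X,Y)$ of symmetric $p\times p$ matrices. Given $b\in\Complex^p\setminus\{0\}$, let $U=\{\xi:b^T\xi=0\}$. A \emph{mode} of $w$ is a pair $(s,\xi)\in\Complex\times(U\setminus\{0\})$ with $(X-sY)\xi=0$. Define
\[
h(X,Y,b)=\det[f_0\ \cdots\ f_{p-1}],\qquad\mbox{where}\quad\adj(X-sY)\,b=\sum_l f_ls^l.
\]
This polynomial is homogeneous of degree $p(p-1)$ in $(X,Y)$. The shift $X\mapsto X-cY$ leaves it unchanged. A congruence $(X,Y,b)\mapsto(S^TXS,S^TYS,S^Tb)$ multiplies it by $(\det S)^{2p-1}$.

For $p\geq2$ we also use the variety
\[
J=\{(w,[\alpha:\beta],[\xi])\in V_p\times\Proj^1\times\Proj(U):(\alpha X-\beta Y)\xi=0\}.
\]
It is a vector bundle over $\Proj^1\times\Proj(U)$, hence smooth and irreducible, and it has dimension $\dim V_p-1$. The projection $\pi:J\to V_p$ is proper.

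\begin{lemma}\label{lem:h}
Let $p\geq2$ and fix $b\neq0$.
\begin{enumerate}
\item The polynomial $h$ is irreducible and its zero set is $\pi(J)$. For invertible $Y$, it vanishes exactly when $(X,Y)$ has a mode.
\item For $c\in\Complex$ and $y\in\Complex^p$, the polynomial $h(X-ctyy^T,Y-tyy^T,b)$ has degree at most $p-1$ in $t$. The coefficient $\gamma(y;X,Y)$ of $t^{p-1}$ satisfies
\begin{equation}\label{eqn:gamma}
\gamma(e_1;X,Y)=\big(e_1^T\adj(X-cY)\,b\big)\;h(X^-,Y^-,b^-),
\end{equation}
where the superscript indicates deletion of the first index. If $y\notin{\rm span}\{b\}$, then $\gamma$ is a nonzero squarefree polynomial in $(X,Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} For invertible $Y$, the vectors $f_l$ span the controllable subspace of $(Y^{-1}X,Y^{-1}b)$. By the Hautus criterion, they are dependent exactly when $Y^{-1}X$ has a left eigenvector $\eta$ with $\eta^TY^{-1}b=0$. This says that $Y^{-1}\eta$ is the vector of a mode.

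Next take $b$ to be the vector of all ones and let $X,Y$ be diagonal. The $i$th row of $[f_0\ \cdots\ f_{p-1}]$ lists the coefficients of $\prod_{l\neq i}(X_{ll}-sY_{ll})$. The rows are independent when the ratios $X_{ii}/Y_{ii}$ are distinct, and dependent when two ratios coincide. Comparing degrees, $h$ restricts to a nonzero multiple of $\prod_{i<l}(X_{ii}Y_{ll}-X_{ll}Y_{ii})$. Hence $h$ is squarefree and has no common factor with $\det Y$. The zero set of each irreducible factor of $h$ therefore lies in $\pi(J)$, and so equals $\pi(J)$, which is closed, irreducible, and not all of $V_p$.

\emph{Part 2.} The case $y=0$ is trivial. Otherwise a shift and a congruence reduce to $c=0$ and $y=e_1$. Then
\[
\adj(X-sY+st\,e_1e_1^T)=\adj(X-sY)+st\,\big(0\oplus\adj(X^--sY^-)\big).
\]
So $t$ enters $[f_0\ \cdots\ f_{p-1}]$ only in the lower right $(p-1)\times(p-1)$ block, where it multiplies the matrix defining $h(X^-,Y^-,b^-)$. This gives the degree bound and \eqref{eqn:gamma}.

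If $y\notin{\rm span}\{b\}$, we may also arrange $b=e_p$. The first factor in \eqref{eqn:gamma} is then an off-diagonal cofactor of a generic symmetric matrix. It is irreducible: it has degree one in the entry $(1,p)$, and the coefficient of that entry is, up to sign, either $1$ or an irreducible principal minor that does not divide the cofactor. The second factor is irreducible by Part~1, or constant if $p=2$, and it does not involve the first row. The product is thus nonzero and squarefree.
\end{proof}

We now fix $b\in\Complex^n\setminus\{0\}$ and prescribe several modes in $V_n$.

\begin{definition}
A {\em frame} is a list $(s_1,\xi_1),\ldots,(s_a,\xi_a)$, possibly empty, of distinct numbers $s_i$ and linearly independent vectors $\xi_i\in U$. Its {\em frame space} $A\subset V_n$ consists of the pairs having all of these as modes. We write $p=n-a$.
\end{definition}

After a congruence we may assume $\xi_i=e_i$ and $b=e_n$. For $i\neq l$ with $i,l\leq a$, symmetry gives $(s_i-s_l)Y_{il}=0$. The elements of $A$ are therefore
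\begin{equation}\label{eqn:coord}
Y=\begin{bmatrix}\diag(\mu_i)&y^T\\ y&Y_0\end{bmatrix},\qquad
X=\begin{bmatrix}\diag(s_i\mu_i)&\diag(s_i)\,y^T\\ y\diag(s_i)&X_0\end{bmatrix},
\end{equation}
with free coordinates $\mu_i\in\Complex$, $y=[y_1\ \cdots\ y_a]\in\Complex^{p\times a}$, and $(X_0,Y_0)\in V_p$. In particular, $\dim A$ depends only on $n$ and $a$.

Assume $p\geq2$. Let $\Omega_A$ be the set of $\theta=(s,\xi)$ that extend the frame, and let $A_\theta$ be the space of the extended frame. Define
\begin{align*}
I_A&=\{(w,\theta):\theta\in\Omega_A,\ w\in A_\theta\},\\
I_A^{(2)}&=\{(w,\theta,\theta'):\theta\in\Omega_A,\ (w,\theta')\in I_{A_\theta}\}\qquad(p\geq 3).
\end{align*}
Both are vector bundles over open subsets of affine spaces, hence smooth and irreducible. For $p=2$ we let $I_A^{(2)}$ be empty. Let $H_A$ be the closure of the projection of $I_A$ to $A$.

On the open set $A^\circ$ where all $\mu_i\neq0$, put
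\[
\hat X=X_0-\sum_i\frac{s_iy_iy_i^T}{\mu_i},\qquad \hat Y=Y_0-\sum_i\frac{y_iy_i^T}{\mu_i}.
\]
Then $(\mu,y,\hat X,\hat Y)$ are coordinates on $A^\circ$. Block elimination turns $X-sY$ into $\diag((s_i-s)\mu_i)\oplus(\hat X-s\hat Y)$. So for $s\notin\{s_1,\ldots,s_a\}$, the modes of $w$ are the pairs
\begin{equation}\label{eqn:lift}
\big(s,\ (-\diag(\mu_i)^{-1}y^T\eta,\ \eta)\big),
\end{equation}
where $(s,\eta)$ is a mode of $(\hat X,\hat Y)$ with respect to $e_p$.

\begin{lemma}\label{lem:hA}
The function $h_A=(\mu_1\cdots\mu_a)^{p-1}h(\hat X,\hat Y,e_p)$ is an irreducible homogeneous polynomial of degree $n(p-1)$ on $A$, with zero set $H_A$. Its restriction to each hyperplane $\mu_i=0$ is nonzero and squarefree.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:h}, $h_A$ is a polynomial. It is homogeneous of degree $a(p-1)+p(p-1)=n(p-1)$. Its restriction to $\mu_1=0$ is
\begin{equation}\label{eqn:restr}
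(\mu_2\cdots\mu_a)^{p-1}\gamma(y_1;\tilde X,\tilde Y),
\end{equation}
where $c=s_1$ and $\tilde X,\tilde Y$ are $\hat X,\hat Y$ with the terms $i=1$ omitted. For fixed $\mu,y$ with $\mu_2\cdots\mu_a\neq0$ and $y_1\notin{\rm span}\{e_p\}$, this is a nonzero squarefree polynomial in $(X_0,Y_0)$. A repeated irreducible factor of \eqref{eqn:restr} can therefore depend only on $(\mu,y)$, and its zero set must lie in $\{\mu_2\cdots\mu_a=0\}\cup\{y_1\in{\rm span}\{e_p\}\}$. This leaves two cases.

\emph{Case 1: the factor is $\mu_l$ for some $l\geq2$.} Take $y_1=e_1$ and the other data generic, and consider \eqref{eqn:gamma} as a polynomial in $1/\mu_l$. The first factor is a nonconstant polynomial in $\tilde X-s_1\tilde Y$, a matrix that contains the term $(s_1-s_l)y_ly_l^T/\mu_l$. Rank-one matrices span the symmetric matrices, so this factor has positive degree in $1/\mu_l$. The second factor has degree $p-2$, by Lemma~\ref{lem:h} in size $p-1$ (trivially if $p=2$). Thus $\gamma$ has degree $p-1$ in $1/\mu_l$, and $\mu_l$ does not divide \eqref{eqn:restr}.

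\emph{Case 2: $p=2$ and the factor is the first entry of $y_1=(y',y'')$.} Here $h(X,Y,e_2)=X_{12}Y_{11}-X_{11}Y_{12}$. With $Z=\tilde X-s_1\tilde Y$ we get $\gamma=y'(Z_{11}y''-Z_{12}y')$, in which $y'$ is a simple factor.

So \eqref{eqn:restr} is nonzero and squarefree, and the same holds for the other $\mu_i$. Once the $\mu_i$ are inverted, $h_A$ is a unit times the irreducible polynomial $h(\hat X,\hat Y,e_p)$. Since no $\mu_i$ divides $h_A$, it is irreducible. Finally, pairs with a mode satisfying $s\notin\{s_1,\ldots,s_a\}$ are dense in $\pi(J)$, because $J$ is irreducible. With \eqref{eqn:lift} and the irreducibility of $I_A$, this gives $H_A=\{h_A=0\}$.
\end{proof}

The next lemma says that, outside a small set, $H_A$ is singular only where branches belonging to different modes cross.

\begin{lemma}\label{lem:sing}
There is an algebraic set $\Sigma\subset A$ of codimension at least three such that, near each point of $H_A\setminus\Sigma$, one of the following holds.
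\begin{enumerate}
\item $H_A$ is a complex manifold.
\item $H_A=\{\zeta_1\cdots\zeta_r=0\}$, where $\zeta_1,\ldots,\zeta_r$ are part of a holomorphic coordinate system. There are holomorphic maps $\theta_1,\ldots,\theta_r$ into $\Omega_A$ such that $\theta_l(w)$ is a mode of $w$ when $\zeta_l(w)=0$, and any two of them together extend the frame.
\end{enumerate}
\end{lemma}

\begin{proof}
The restriction of $h_A$ to $\mu_i=0$ is squarefree. Hence it vanishes together with its gradient only in codimension at least two within that hyperplane. We put these points in $\Sigma$. At the other points of $H_A\setminus A^\circ$ the first alternative holds.

On $A^\circ$ the coordinates $(\mu,y,\hat X,\hat Y)$ and \eqref{eqn:lift} reduce the problem to $\pi(J)\subset V_p$ with $b=e_p$. We drop the hats. Let $X',Y'$ be the leading $(p-1)\times(p-1)$ blocks, and let $u,v$ hold the first $p-1$ entries of the last columns of $X,Y$. Choose a polynomial $\delta(X',Y')$ that is nonzero exactly when $Y'$ is invertible and the eigenvalues of the pencil $X'-sY'$ are simple and different from $s_1,\ldots,s_a$.

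Where $\delta\neq0$, this pencil locally has holomorphic eigenvalues $\sigma_l$ and independent eigenvectors $\eta_l$. There $\pi(J)$ is the union of the zero sets of $\zeta_l=\eta_l^T(u-\sigma_lv)$. These functions have independent gradients in $u$, so the second alternative holds.

To treat $\delta=0$, we add to $\Sigma$ the closures in $A$ of the sets defined by the following three conditions on $(X,Y)$.
\begin{itemize}
\item[(a)] For some $[\alpha:\beta]$, the matrix $\alpha X-\beta Y$ annihilates a plane in $U$. This imposes $2p-1$ independent linear conditions, which depend on $2p-5$ parameters.
\item[(b)] There are $s$ and $\xi,\xi'\in U$, $\xi\neq0$, with $(X-sY)\xi=0$ and $(X-sY)\xi'=Y\xi$, or the same holds with $X,Y$ interchanged. These $2p$ linear conditions are independent, since $X-sY$ and $Y$ can be chosen separately. They depend on $2p-3$ parameters, namely $s$, $[\xi]$, and $\xi'$ modulo $\xi$.
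\item[(c)] We have $\delta=0$, and the fiber of $\pi$ contains two points that differ both in $[\alpha:\beta]$ and in $[\xi]$. This requires $p\geq3$. The pairs in $V_p$ with two such points form the image of an irreducible vector bundle of dimension $\dim V_p-2p+(2p-2)$. That image is not contained in $\{\delta=0\}$, as a generic diagonal pair shows.
\end{itemize}
Each of these sets has codimension at least three.

Take a point of $\pi(J)$ with $\delta=0$ that lies in none of them. Its fiber is a single point, since two points would give (a), (c), or (b) with $\xi'=0$. We may assume $\alpha=1$ and $\beta=s$ there. A tangent vector killed by $d\pi$ satisfies $(X-sY)\dot\xi=\dot s\,Y\xi$. Excluding (b) gives $\dot s=0$, and excluding (a) then gives $\dot\xi\in{\rm span}\{\xi\}$. So the proper map $\pi$ is an immersion at the only point of the fiber, and the first alternative holds.
\end{proof}

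\section{Common roots on the failure set}\label{sec:roots}

At a failing coupling a test matrix must have an extra imaginary eigenvalue. We study how such eigenvalues can vary along $H_A$, where $A$ is a frame space with $p\geq2$.

\begin{definition}
A rational function $\varphi$ on $H_A$ has {\em order} $\rho$ if its pullback to $I_A$ is regular and satisfies $|\varphi(w,\theta)|\leq C(1+\|w\|)^\rho$ for some constant $C$. It is {\em consistent} if $\varphi(w,\theta)=\varphi(w,\theta')$ for all $(w,\theta,\theta')\in I_A^{(2)}$.
\end{definition}

For fixed $\theta$, a function of order $\rho$ is a polynomial of degree at most $\rho$ on $A_\theta$. For fixed $w$, it is bounded. The next lemma is the step at which it matters that both $X$ and $Y$ vary.

\begin{lemma}\label{lem:low}
Every function of order $\rho\leq n-2$ is consistent.
\end{lemma}

\begin{proof}
We may assume $p\geq3$. Fix $\theta=(s,\xi)$ and $\theta'=(s',\xi')$ that together extend the frame. Use the coordinates \eqref{eqn:coord} of the extended frame, so that $\xi=e_{a+1}$ and $\xi'=e_{a+2}$. The difference $\psi=\varphi(\cdot,\theta)-\varphi(\cdot,\theta')$ is a polynomial of degree at most $n-2$ on $A_\theta\cap A_{\theta'}$.

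By \eqref{eqn:coord}, this space has a basis of pairs $(\alpha vv^T,\beta vv^T)$ in which at most one of the first $a+2$ entries of $v$ is nonzero. In this basis each monomial of $\psi$ involves at most $n-2$ coordinates. So it suffices to prove $\psi(w)=0$ when $w=(X,Y)$ is a combination of at most $n-2$ basis elements. As $\dim U=n-1$, some nonzero $\eta\in U$ satisfies $v^T\eta=0$ for all the vectors $v$ involved. Then $X\eta=Y\eta=0$.

\emph{Case 1: $\eta\notin{\rm span}\{e_1,\ldots,e_a\}$.} Consider the three complex lines
\[
t\mapsto(s,(1-t)\xi+t\eta),\qquad t\mapsto(t,\eta),\qquad t\mapsto(s',(1-t)\xi'+t\eta).
\]
Apart from finitely many points, they consist of modes of $w$ in $\Omega_A$. On each line $\varphi(w,\cdot)$ is bounded and rational, hence constant. The lines join $\theta$ to $(s,\eta)$, then to $(s',\eta)$, and then to $\theta'$. All four of these points lie in $\Omega_A$, so $\psi(w)=0$.

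\emph{Case 2: $\eta\in{\rm span}\{e_1,\ldots,e_a\}$.} Say $e_1^T\eta\neq0$. Each sum $v^T\eta$ has at most one nonzero term, so $v^Te_1=0$ for every $v$ involved. Hence $Xe_1=Ye_1=0$. Put
\[
s(t)=(1-t)s+ts',\qquad\xi(t)=(1-t)\xi+t\xi',\qquad r=(s-s')Y(\xi-\xi').
\]
Then $(X-s(t)Y)\xi(t)=t(1-t)r$, and the first $a$ entries of $r$ vanish. Let $T$ be the finite set of $t$ with $s(t)\in\{s_1,\ldots,s_a\}$, which contains neither $0$ nor $1$. For $t\notin T$ define
\[
c(t)=\frac{t(1-t)}{s_1-s(t)},\qquad
W=\varepsilon c(t)\,(e_1r^T+re_1^T)+\varepsilon^2c(t)\,\big(r^T\xi(t)\big)\,e_1e_1^T.
\]
The pair $(s_1W,W)$ lies in $A$, and $W(\xi(t)-e_1/\varepsilon)=-c(t)r$ for $\varepsilon\neq0$. It follows that $(s(t),\xi(t)-e_1/\varepsilon)\in\Omega_A$ is a mode of $w+(s_1W,W)$. Thus
\[
f(\varepsilon,t)=\varphi\big(w+(s_1W,W),\ (s(t),\xi(t)-e_1/\varepsilon)\big)
\]
is holomorphic for $\varepsilon\neq0$ and $t\notin T$.

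The function $f$ is locally bounded near $\varepsilon=0$, so it extends holomorphically across $\varepsilon=0$, with $|f(0,t)|\leq C(1+\|w\|)^\rho$. By Liouville's theorem, $f(0,\cdot)$ is constant. At $t=0$ we have $W=0$, and the bounded entire function $\tau\mapsto\varphi(w,(s,\xi-\tau e_1))$ is constant. Hence $f(\varepsilon,0)=\varphi(w,\theta)$ for all $\varepsilon$. In the same way $f(\varepsilon,1)=\varphi(w,\theta')$. Therefore $\psi(w)=0$.
\end{proof}

For the following lemma we use three standard facts. An irreducible polynomial generates the ideal of holomorphic germs that vanish on its zero set. If a polynomial belongs to a polynomial ideal in the ring of holomorphic germs at a point, then it belongs to that ideal in the algebraic local ring. (For both, see \cite{serre}.) Finally, by Macaulay's unmixedness theorem \cite[\S17]{matsumura}, all associated primes of a proper ideal generated by two coprime polynomials have height two.

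\begin{lemma}\label{lem:extend}
Every consistent function of order $\rho$ is the restriction to $H_A$ of a polynomial of degree at most $\rho$.
\end{lemma}

\begin{proof}
Write $\varphi=f/g$ with polynomials $f,g$ such that $h_A$ does not divide $g$. We first show that near each point of $H_A\setminus\Sigma$ there is a holomorphic function $\Phi$ on $A$ with $f=g\Phi$ on $H_A$.

In the first alternative of Lemma~\ref{lem:sing}, this follows from Riemann's extension theorem. Indeed, $f/g$ is locally bounded, because the projection of $I_A$ contains a dense Zariski open subset of $H_A$. In the second alternative, $\varphi_l(w)=\varphi(w,\theta_l(w))$ is holomorphic on $\{\zeta_l=0\}$ and satisfies $g\varphi_l=f$ there. By consistency, these functions agree on all intersections of the branches. For nonempty $S\subset\{1,\ldots,r\}$, let $\varphi_S$ be their common value at the point obtained by setting $\zeta_l=0$ for $l\in S$. Then $\Phi=\sum_S(-1)^{|S|+1}\varphi_S$ restricts to $\varphi_l$ on each branch, as required.

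By the first two facts above, $f$ lies in the ideal $(g,h_A)$ localized at any point outside $\Sigma$. (At points off $H_A$ this is trivial.) By the third fact, every associated prime of $(g,h_A)$ has a zero outside $\Sigma$. So $f$ lies in every primary component, and $f\in(g,h_A)$. Hence $\varphi$ is the restriction of a polynomial. Since $H_A$ is a cone, the growth bound forces the homogeneous parts of degree greater than $\rho$ to vanish on $H_A$, and we may discard them.
\end{proof}

We can now bound the degree of any two polynomials that have a common root along $H_A$ without having one everywhere. The idea is that the common roots either come from a polynomial, which is expensive, or distinguish modes, in which case each new mode uses up at least $(n-1)/d$ further roots.

\begin{lemma}\label{lem:main}
Let $P=z^\nu+\sum_{i=1}^\nu P_iz^{\nu-i}$ and $Q=z^\nu+\sum_{i=1}^\nu Q_iz^{\nu-i}$, where $\nu\geq1$ and $P_i,Q_i$ are polynomials on $A$ of degree at most $id$. If the resultant $\Res_z(P,Q)$ vanishes on $H_A$ but not identically on $A$, then
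\[
\nu d\geq(n-1)(p-1)+1.
\]
\end{lemma}

\begin{proof}
We use induction on $p\geq2$. Let $G$ be the monic greatest common divisor of $P$ and $Q$ over the function field of $H_A$. Its degree $k$ is at least one. Write $P=G\tilde P$ and $Q=G\tilde Q$.

Being monic factors of monic polynomials, $G,\tilde P,\tilde Q$ have coefficients that are integral over the coordinate ring of $H_A$. Their pullbacks to the smooth variety $I_A$ are therefore regular. The roots of $P$ and $Q$ are bounded by a constant times $(1+\|w\|)^d$, so the $i$th coefficient of each factor has order $id$. Moreover, $R=\Res_z(\tilde P,\tilde Q)$ is a regular function on $I_A$ that is not identically zero.

\emph{Case 1: all coefficients of $G$ are consistent.} This is automatic when $p=2$. By Lemma~\ref{lem:extend}, $G$ is the restriction of a monic polynomial $G^*$ whose $i$th coefficient is a polynomial on $A$ of degree at most $id$. Divide $P$ and $Q$ by $G^*$. Giving $z$ the weight $d$ shows that the coefficients of both remainders have degree at most $\nu d$. These coefficients vanish on $H_A$. They are not all zero, since $P$ and $Q$ have a nonzero resultant. So $h_A$ divides a nonzero polynomial of degree at most $\nu d$, and Lemma~\ref{lem:hA} gives
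\[
\nu d\geq n(p-1)\geq(n-1)(p-1)+1.
\]

\emph{Case 2: some coefficient of $G$ is not consistent.} Then $p\geq3$, and $kd\geq n-1$ by Lemma~\ref{lem:low}. Because $I_A^{(2)}$ is irreducible, the polynomials $G(w,\theta)$ and $G(w,\theta')$ differ on a dense subset of it. At a point of that subset we must have $R(w,\theta)=0$. Otherwise $G(w,\theta)$ would be the greatest common divisor of $P(w)$ and $Q(w)$. It would then be divisible by $G(w,\theta')$, a different monic polynomial of the same degree. Hence $R(w,\theta)=0$ for all $(w,\theta,\theta')\in I_A^{(2)}$.

Choose $\theta$ such that $R(\cdot,\theta)$ is not identically zero on $A_\theta$. We have just shown that it vanishes on $H_{A_\theta}$, so in particular $\nu-k\geq1$. Thus $\tilde P(\cdot,\theta)$ and $\tilde Q(\cdot,\theta)$ satisfy the hypotheses of the lemma on $A_\theta$, with $\nu-k$ and $p-1$ in place of $\nu$ and $p$. By induction,
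\[
\nu d=kd+(\nu-k)d\geq(n-1)+(n-1)(p-2)+1,
\]
which is the claimed bound.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lower}.}
Since $B$ has one edge, $\bar B=bb^T$ for a nonzero $b\in\Real^n$. The map from the weights $(m_{ij},k_{ij})_{i<j}$ to $(X,Y)$ is an affine bijection onto the real pairs in $V_n$. We may therefore regard $F$ as a polynomial matrix of degree at most $d$ on $V_n$, and $\mathcal O$ as an open set of real pairs. By \eqref{eqn:fail} and Lemma~\ref{lem:h}, the failing points of $\mathcal O$ are the zeros of $h$. In particular, the synchronizing points are dense in $\mathcal O$.

The polynomial $\det F$ vanishes on $\mathcal O$, hence identically. With $\nu=N-1$, define
\[
P(z)=\frac{\det(zI-F)}{z},\qquad Q(z)=(-1)^\nu\bar P(-z),
\]
where $\bar P$ is obtained by conjugating all numerical coefficients of $P$. Both are monic of degree $\nu$ in $z$, and their $i$th coefficients have degree at most $id$. At real pairs, the roots of $Q$ are the reflections of the roots of $P$ in the imaginary axis.

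A point of $\mathcal O$ is synchronizing exactly when all roots of $P$ have positive real part. There $P$ and $Q$ have no common root, so $R=\Res_z(P,Q)$ is not identically zero. A failing point of $\mathcal O$ is a limit of synchronizing points. There the roots of $P$ lie in the closed right half-plane, but not all in the open one. So $P$ has an imaginary root, which is also a root of $Q$. Hence $R$ vanishes at every failing point of $\mathcal O$.

It remains to pass to complex pairs. For $s\in\Complex$, $\xi\in U$, and symmetric $Y,Z$, consider the polynomial map
\[
\Psi(s,\xi,Y,Z)=(sY+\Pi Z\Pi,\ Y),\qquad\Pi=(\xi^T\xi)I-\xi\xi^T.
\]
For $\xi\neq0$, its value has the mode $(s,\xi)$. Conversely, every pair having a mode with $\xi^T\xi\neq0$ is a value of $\Psi$, with $Z=(X-sY)/(\xi^T\xi)^2$. The failing point assumed to lie in $\mathcal O$ is therefore the image of a real argument with $\xi\neq0$, and all nearby real arguments also give failing points of $\mathcal O$. So $R\circ\Psi$ vanishes on a nonempty real open set, and hence identically.

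Let $A=V_n$ be the space of the empty frame. The condition $\xi^T\xi\neq0$ defines a dense open subset of $I_A$, so $R$ vanishes on $H_A$. Lemma~\ref{lem:main} with $p=n=q-1$ now yields $(N-1)d\geq(q-2)^2+1$.\hfill$\blacksquare$

\section{Conclusion}

Without acceleration coupling, a $q\times q$ matrix of degree one decides synchronization. When all acceleration and position weights are free to vary, we showed that every polynomial test matrix has size times degree at least of order $q^2$, even with one damper and weak coupling. The bound is asymptotically tight within a factor of two in degree one, and it determines the least degree in size $q$ to within one. We have not closed these two gaps, and we have not determined whether the bound is attained, up to a constant, at intermediate degrees.

\end{document}
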